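# Loss-Minimizing Stablecoin Design via Price Windows and Write-Downs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much the holders of a stablecoin must lose when it trades against a volatile backing coin with an exogenous price. We allow every design that keeps the coin tradable within a given price window and adjusts all balances alike, whatever secondary stabilization mechanisms it uses. One mechanism, which uses no model of prices, is optimal in this class. It holds its reserves constant by means of an equity token, and writes balances down when they exceed those reserves. On every price sequence, the holder loss plus trading profit that agents can cause in this mechanism can also be caused in any other design, by a speculator whose stake is no larger than those reserves. If agents are competitive and risk-neutral in backing coins, an equilibrium exists for every price process. In every equilibrium, the expected holder loss is within an additive constant of the least possible in any design that denies speculators an expected profit. We give a formula for this least loss, and a closed form for geometric Gaussian random walks in the limit of small steps.

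## 1 Introduction

A decentralized stablecoin promises dollars while holding a cryptocurrency. The most direct way to keep this promise is a *price window*: the system mints and redeems at fixed dollar prices, which confines the market price between them. Molinet and Filos-Ratsikas [2026] showed that a window alone is not enough. If the backing coin keeps fluctuating by more than the window's width, a speculator who earns a constant fraction of an omniscient trader's profit eventually empties the reserves.

Real systems also issue equity tokens, pay interest, charge fees, rebase and impose haircuts. Molinet and Filos-Ratsikas ask whether such secondary mechanisms change their conclusion, and whether the whole design space can be described well enough to tell. They also ask what happens with a market and with several strategic speculators. These questions lead to a quantitative one: given a backing coin, how little can a sustainable stablecoin cost its holders, and which design achieves this?

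### 1.1 Our Contributions

In Section 2, we describe a design only by what it offers a holder. Coins can be bought and sold within the window, and all balances may be multiplied by a common factor. The *holder loss* adds up the reductions of balances on a logarithmic scale. We then define the *write-down mechanism*. Informally, our main results in Section 3 say the following.

**Informal Theorem.** *Fix a window and an exogenous, positive backing coin price.*

1. *Take any price sequence and any behavior of the agents in the write-down mechanism. In every other design, an online imitation of that behavior, with a stake no larger than the mechanism's reserves, causes at least as much holder loss plus trading profit.*
2. *Suppose agents are competitive and risk-neutral in backing coins. For every price process, the mechanism has an equilibrium, in which its window and reserves are maintained forever. Up to an additive constant, no design that denies speculators an expected profit has a smaller expected holder loss.*
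3. *If a design accepts trades of any size and undercuts this equilibrium loss at a positive rate, then almost surely it makes a speculator exponentially rich. The speculator may start arbitrarily poor and needs no more information than the market.*

The mechanism knows neither the law of the prices nor what the agents know, and we make no independence, stationarity or moment assumptions. The competing design may be tailored to the price process. For a window of ±1%, the additive constant is below 0.021 at every horizon.

We also compute the least possible loss for every price process. In Section 4, we evaluate it in two cases. With perfect foresight, it extends the dichotomy of Molinet and Filos-Ratsikas to our whole design space. For geometric Gaussian random walks with small steps, it gives the asymptotically exact tradeoff between window width and holder loss.

### 1.2 Related Work

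The closest work is that of Molinet and Filos-Ratsikas [2026]. We adopt their exogenous prices and their view that speculators count profit in backing coins. Their results concern a window with no secondary mechanism and no explicit market.

The ingredients of our mechanism are familiar. Djed [Zahnentferner et al., 2021] combines a window, an equity token and pro-rata redemption. Cao et al. [2025] use tranches with resets, and Dexy [Chepurnoy et al., 2026] uses market interventions. Li and Mayer [2021] find that an optimizing issuer sometimes debases its coin, and d'Avernas et al. [2022] study an issuer's policy under different degrees of commitment. These papers analyze a particular protocol or stochastic model. Work on autodeleveraging [Chitra, 2025; Campbell et al., 2026] studies how a derivatives exchange should impose shortfalls on its traders. We know of no earlier stablecoin mechanism shown to be optimal, over a general design space, for all price processes at once.

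Our proofs borrow several ideas. Valuing trades at a price inside the bid–ask spread goes back to Jouini and Kallal [1995], and choosing that price by the intermediate value theorem resembles defensive forecasting [Vovk et al., 2005]. Our equilibrium construction follows known links between competitive entry, singular control and stopping games [Leahy, 1993; Baldursson and Karatzas, 1997; Karatzas and Wang, 2001]. Our loss formula uses the decomposition of a control into switching problems [Guo and Tomecek, 2008]. For deterministic prices, it reduces to truncated variation [Łochowski and Ghomrasni, 2015], for which Łochowski [2015] gives a related integral over levels.

## 2 The Model

Time is $t=0,1,2,\ldots$, and $p_t>0$ is the exogenous dollar price of one unit of backing coin. Fix dollar prices $0<\beta\le 1\le\alpha$, and write
$$X_t=\beta/p_t,\qquad K=\alpha/\beta,\qquad c=\log K.$$
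Measured in backing coins, the window at time $t$ is $[X_t,KX_t]$. We write $\operatorname{clip}(x;u,v)$ for the point of $[u,v]$ nearest to $x$.

### 2.1 The Design Space

**Definition 1 (Design).** A **design** is any system, including its market, in which the following happen after each price $p_t$ is revealed.

1. If $t\ge1$, all stablecoin balances are multiplied by a common factor $e^{-a_t}$, where $a_t\in\mathbb R$.
2. Any agent may then buy stablecoins for at most $KX_t$ each, and sell them for at least $X_t$ each.

We do not restrict how $a_t$ is chosen, who takes the other side of a trade, or how the system raises funds. Holding fees and haircuts have $a_t>0$, and interest has $a_t<0$. A system that holds its market price in the window using only vaults, liquidations or equity tokens has $a_t=0$. A coin that leaves its peg is also covered, provided its ask is at most $K$ times its positive bid: we redenominate it to bring the quotes back into the window, and record the change as $a_t$.

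**Definition 2 (Holder loss).** Fix $\rho\in[0,1)$ and let $\ell(a)=\max\{a,\rho a\}$. The **holder loss** by time $T$ is $L_T=\sum_{t=1}^T\ell(a_t)$.

The parameter $\rho$ says how far credits make up for charges. The main case, described in the introduction, is $\rho=0$. We exclude $\rho=1$ because the backing coin itself, rebased to a price of one dollar, would then lose nothing over any round trip of prices.

A *speculator* starts with no stablecoins and holds $m_t\ge0$ of them after trading at time $t$. Its *stake* is $\sup_t m_tX_t$. Its *profit* $\Pi_T$ is its net receipt of backing coins from trades before $T$, plus the redemption value $e^{-a_T}m_{T-1}X_T$ of its remaining coins.

### 2.2 The Write-Down Mechanism

Choose the unit of backing coin so that the initial reserves are $1$. Let $S_t^-$ and $S_t$ be the stablecoin supply before and after trading at time $t$, with $S_0^-=0$. At each timestep, the mechanism $\mathcal M_\rho$ does the following.

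- **Rebasing:** If $t\ge1$, it scales all balances so that
$$S_t^-=\operatorname{clip}\Big(S_{t-1};\ \frac{\rho}{KX_t},\ \frac1{X_t}\Big).$$
- **Minting and redeeming:** It mints at $KX_t$ and redeems at $X_t$, on demand.
- **Recapitalizing:** It returns its reserves to $1$, by paying any surplus to the holders of an equity token, or by selling new equity tokens to cover any deficit.

Since $S_t^-X_t\le1$, every redemption can be paid before any new equity is sold. When $\rho=0$, balances change only if their redemption value exceeds the reserves.

A *run* of $\mathcal M_\rho$ is a price sequence together with arbitrary supplies $S_t\ge0$. If $\rho>0$, we require $S_t>0$, so that there are balances to scale up. We mark the quantities of a run with a star. Thus $a_t^*=\log(S_{t-1}/S_t^-)$, read as $0$ if $S_{t-1}=0$, and the holder loss is $L_T^*$. The agents' total profit, with simultaneous trades netted, is
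$$\Pi_T^*=\sum_{t=0}^{T-1}\Big[X_t(S_t^--S_t)^+-KX_t(S_t-S_t^-)^+\Big]+X_TS_T^-.$$

### 2.3 Our Scope

Theorem 1 concerns arbitrary runs. It assumes that recapitalization takes place, and counts the cost $\Pi_T^*$ against the mechanism. Theorem 2 shows that equity investors break even in equilibrium.

For probabilistic statements, prices, charges and trades are adapted to a filtration $(\mathcal F_t)$ describing the market's information, and $\mathbb E_t$ denotes expectation given $\mathcal F_t$. The filtration may reveal some or all future prices. A *bounded* stake is one bounded by a constant.

## 3 General Results

We now show that the write-down mechanism is optimal. All proofs are in the appendix.

### 3.1 Optimality Intuition

Suppose $K=1$, a speculator holds one unit's worth of stablecoins, and $X_t$ rises by a factor $x>1$. A design that charges $a\ge0$ costs holders $a$ and pays the speculator a profit of $xe^{-a}-1$. The sum is smallest at $a=\log x$, which writes the position back down to one unit. This is our rebasing rule.

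Over many timesteps, a design could also charge in advance, hide losses inside the window, or react to trades. We show that none of this helps.

### 3.2 Defining a "Shadow" Speculator

Let $\phi(v)=\operatorname{clip}(v;\rho,1)$.

**Definition 3 (Shadow speculator).** Given a run of $\mathcal M_\rho$, its **shadow speculator** trades in another design by setting $g_t(z)=\phi(S_tz)/z$ and
$$m_t=\operatorname{clip}\big(e^{-a_t}m_{t-1};\ g_t(KX_t),\ g_t(X_t)\big),$$
where the first argument is $0$ at $t=0$.

This speculator uses only $p_t$, $S_t$ and its own balance. If the agents in the run have no foresight, neither does their shadow.

**Theorem 1.** *For every run of $\mathcal M_\rho$, the shadow speculator has stake at most $1$. In every design and for every $T\ge1$, it achieves*
$$L_T+\Pi_T\ \ge\ L_T^*+\Pi_T^*-\tfrac12\rho c^2 .$$

For $\rho=0$ there is no error term. The design may know all future prices and react to the speculator's trades, in which case $L_T$ is the loss it imposes in the speculator's presence.

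### 3.3 Adding a Competitive Market

Suppose that many price-taking agents maximize their expected holdings of backing coins. Let $Z_t$ be the market price of a stablecoin in backing coins. We let the equity trade at its book value, $1-S_tZ_t$.

**Definition 4 (Equilibrium).** An **equilibrium** of $\mathcal M_\rho$ is an adapted run and an adapted price $(Z_t)$ such that, for all $t$:

- **(E1)** $X_t\le Z_t\le KX_t$, with $Z_t=KX_t$ if $S_t>S_t^-$, and $Z_t=X_t$ if $S_t<S_t^-$.
- **(E2)** $\mathbb E_t[e^{-a^*_{t+1}}Z_{t+1}]\le Z_t$, with equality if $S_t>0$.
- **(E3)** $S_tZ_t\le1$.

In words, agents use the window only when it matches the market, competition removes expected profits, and equity has a nonnegative price.

We compare an equilibrium with other systems whose charges $(a_t)$ a small speculator takes as given. Call such a design **speculation-proof** if $\mathbb E\,\Pi_T\le0$ for every $T$ and every adapted speculator of bounded stake.

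**Theorem 2.** *For every positive adapted price process, $\mathcal M_\rho$ has an equilibrium. In every equilibrium:*

1. *The dollar market price stays in $[\beta,\alpha]$, every deficit can be covered by selling equity at book value, equity holders have zero expected gain, and the system is speculation-proof.*
2. *For every speculation-proof design and every $T$,*
$$\mathbb E\,[L_T^*-L_T]\ \le\ K-1+\tfrac12\rho c^2 .$$

A designer might accept some speculative profit and cover it by raising capital. Our next result shows that the required capital grows exponentially. Let $W_T=n_0+\Pi_T$ be the wealth of a speculator who starts with $n_0$ backing coins.

**Theorem 3.** *Fix an equilibrium of $\mathcal M_\rho$ and any $n_0>0$. There is an adapted speculator who starts with $n_0$, never borrows, and ensures that in every design, almost surely,*
$$\liminf_{T\to\infty}\frac{L_T-L_T^*}{T}\ge0\qquad\text{or}\qquad\limsup_{T\to\infty}\frac{\log W_T}{T}>0 .$$

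Suppose the backing coins available to a system, counting reserves, investors and market makers, grow subexponentially. If it honors its window forever, the second alternative is impossible, so it cannot beat the loss rate of $\mathcal M_\rho$.

### 3.4 The Cost of Stability

For the rest of the main text, take $\rho=0$, so that $\phi(v)=\min\{v,1\}$. Imagine a trader who repeatedly buys and sells a lot of $\lambda$ stablecoins at a bare window, with every payment capped at one unit. Its best expected profit is
$$J_T(\lambda)=\sup\ \mathbb E\sum_i\big[\phi(\lambda X_{\tau_i'})-\phi(\lambda KX_{\tau_i})\big].$$
The supremum is over adapted *schedules* $0\le\tau_1<\tau_1'<\tau_2<\cdots\le T$ of completed round trips, including the empty schedule. Define
$$\Gamma_T=\int_0^\infty J_T(\lambda)\,\frac{d\lambda}{\lambda}\ \in[0,\infty].$$

**Theorem 4.** *Let $\rho=0$. For every positive adapted price process and every $T\ge1$:*

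1. *In $\mathcal M_0$, every adapted run of bounded total stake has $\mathbb E[L_T^*+\Pi_T^*]\le\Gamma_T$.*
2. *Some adapted speculator of stake at most $1$ achieves $\mathbb E[L_T+\Pi_T]\ge\Gamma_T$ in every design.*
3. *In every equilibrium of $\mathcal M_0$, we have $\Gamma_T\le\mathbb E L_T^*\le\Gamma_T+K-1$.*

### 3.5 Interpretation

The first two parts identify $\Gamma_T$ as the exact value of the game between a designer and a speculator of unit stake. It depends only on the window, the price process and the market's information. Secondary mechanisms can move this cost between holders and investors, but cannot bring it below $\Gamma_T$.

This settles the existence question within our model. A speculation-proof design with finite expected lifetime holder loss exists **if and only if** $\sup_T\Gamma_T<\infty$. Whenever one exists, $\mathcal M_0$ in equilibrium is one.

The guarantee for holders does not require rational agents. If their stake is bounded and their total expected trading loss is at most $n$, part 1 gives $\mathbb E L_T^*\le\Gamma_T+n$. Competition is what protects the equity: speculators who see a profit expand the supply until anticipated write-downs remove it. This is how the mechanism makes use of information it does not have.

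## 4 Case Study: Foresight and Random Walks

### 4.1 Perfect Foresight

**Corollary 5.** *If the price sequence is deterministic, then*
$$\Gamma_T=\max_{\text{schedules}}\ \sum_i\Big(\log\frac{p_{\tau_i}}{p_{\tau_i'}}-c\Big).$$

This is the total of the backing coin's falls in excess of the window. It tends to infinity if $\alpha\liminf 1/p_t<\beta\limsup 1/p_t$, and stays bounded under the opposite strict inequality. These are the two conditions of Molinet and Filos-Ratsikas [2026]. Under the first, no design can keep both holder loss and speculative profit bounded. Under the second, or whenever the sum is bounded, $\mathcal M_0$ does so against agents of bounded stake.

### 4.2 Random Walk Prices

Now suppose each $\log(p_t/p_{t-1})$ is normal with mean $\mu$ and variance $\sigma^2>0$, and is independent of $\mathcal F_{t-1}$. Put
$$\theta=\frac{2\mu}{\sigma^2},\qquad h(y)=1+\int_0^ye^{\theta u}\,du .$$

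**Theorem 6.** *Let $K>1$. If $\theta\ge1$, then $\Gamma_T=0$. If $\theta<1$, let $b$ be the unique positive solution of $e^b=Kh(b)$, and let*
$$\gamma=\frac{\sigma^2/2-\mu}{h(b)} .$$
*Then $\Gamma_T\le\gamma T$ for all $T$. Moreover, $\liminf_T\Gamma_T/T\ge(1-o(1))\gamma$ as $\sigma\to0$ with $\theta$ and $K$ fixed.*

The limit corresponds to frequent price updates. The threshold $\mu=\sigma^2/2$ is familiar from growth-optimal investment with fees [Taksar et al., 1988]. The theorem determines what holders must pay below it.

**Example.** For $\mu=0$, we get
$$\gamma=\frac{\sigma^2}{2(1+b)},\qquad\text{where }\ b-\log(1+b)=c .$$
With 60% annual volatility and a ±1% window, $b\approx0.21$, and the optimal loss rate is about $0.15$ per year. Reducing it to $0.01$ would require $\alpha/\beta>10^6$. By contrast, an upward drift of $0.18$ per year in the log price removes it entirely.

## 5 Future Work

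We close with three assumptions that it would be useful to remove.

**Exogenous prices and deep markets.** A large stablecoin may move the price of its backing coin. Also, Theorem 3 uses trades of unlimited size, although Theorem 1 needs only a bounded stake. Designs that ration purchases, or charge different holders differently, lie outside Definition 1.

**Competitive, speculative demand.** A monopolist could restrict the supply and profit at the expense of the equity. At the other extreme, equilibrium supply can be zero when the backing coin is expected to appreciate strongly. Theorem 4 bounds the expected damage under other behavior, but we do not model agents who value the stablecoin for payments.

**Unannounced write-downs.** Our mechanism rebases after seeing the new price and before holders can trade. Our lower bounds also apply to designs that must announce their charges in advance, but we have not determined the optimum within that smaller class.

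# APPENDIX

## A Proof of Theorem 1

Define
$$\Phi(v)=1+\int_1^v\phi(u)\,\frac{du}u\qquad(v>0),$$
with $\Phi(0)=0$ when $\rho=0$. Since $\phi(v)/v$ is nonincreasing, $\Phi$ is concave. It satisfies $\Phi(v)\le v$, with equality on $[\rho,1]$. Its derivative with respect to $\log v$ is $\phi(v)\in[\rho,1]$. Hence, for $a\in\mathbb R$ and $r>0$,
$$\Phi(v)-\Phi(e^{-a}v)\le\ell(a),\tag{1}$$
$$\Phi(rv)-\Phi(v)\le\phi(v)(r-1).\tag{2}$$

**Lemma A.1.** *Fix a run, a horizon $T\ge1$, and any $z_t\in[X_t,KX_t]$ with $z_T=X_T$. Then*
$$G:=\sum_{t=1}^T\big[\Phi(S_{t-1}z_t)-\Phi(S_{t-1}z_{t-1})\big]\ \ge\ L_T^*+\Pi_T^*-\tfrac12\rho c^2 .$$

*Proof.* Regroup the sum as
$$G=\sum_{t=1}^T\big[\Phi(S_{t-1}z_t)-\Phi(S_t^-z_t)\big]+\sum_{t=1}^{T-1}\big[\Phi(S_t^-z_t)-\Phi(S_tz_t)\big]-\Phi(S_0z_0)+\Phi(S_T^-X_T).$$

*Rebasing.* If $a_t^*>0$, then $S_t^-z_t\ge1$, so $\phi=1$ between $S_t^-z_t$ and $S_{t-1}z_t$. If $a_t^*<0$, then $S_t^-z_t\le\rho$, so $\phi=\rho$ between these points. The first sum therefore equals $L_T^*$.

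*Trading.* The derivative of $q\mapsto\Phi(qz_t)$ is $\phi(qz_t)/q$. For $q\le S_t^-$, it is at least $\min\{z_t,1/q\}\ge X_t$. For $q\ge S_t^-$, it is at most $\max\{z_t,\rho/q\}\le KX_t$. So the $t$-th term of the second sum is at least
$$X_t(S_t^--S_t)^+-KX_t(S_t-S_t^-)^+.$$

*Endpoints.* We have $-\Phi(S_0z_0)\ge-KX_0S_0$. The number $v=S_T^-X_T$ lies in $[\rho/K,1]$. On this interval, $v-\Phi(v)$ is largest at $\rho/K$, where it equals $\rho(e^{-c}-1+c)\le\rho c^2/2$. Adding these bounds proves the lemma. ∎

Now take any design, and write $v_t=S_tz_t$ and $r_t=e^{-a_t}z_t/z_{t-1}$. Applying (1) at $v=S_{t-1}z_t$ in Lemma A.1 gives
$$L_T+\sum_{t=1}^T\big[\Phi(r_tv_{t-1})-\Phi(v_{t-1})\big]\ \ge\ L_T^*+\Pi_T^*-\tfrac12\rho c^2 .\tag{3}$$

*Proof of Theorem 1.* The function $g_t$ is continuous and nonincreasing, so $m_t$ is well defined and $m_tX_t\le\phi(S_tX_t)\le1$.

For $t<T$, choose $z_t$ in the window with $m_t=g_t(z_t)$, as follows. Take $z_t=KX_t$ if the speculator buys, and $z_t=X_t$ if it sells. If it does neither, such a $z_t$ exists by the intermediate value theorem. Put $z_T=X_T$.

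Every trade takes place at $z_t$ or better, and $m_tz_t=\phi(v_t)$ for $t<T$. Summing the cash flows,
$$\Pi_T\ge\sum_{t=1}^Tm_{t-1}\big(e^{-a_t}z_t-z_{t-1}\big)=\sum_{t=1}^T\phi(v_{t-1})(r_t-1).$$
The theorem follows from (2) and (3). ∎

## B Proof of Theorem 2

### Constructing an equilibrium

Call $f:(0,\infty)\to[\rho,1]$ *regular* if $f(q)$ is nondecreasing and $f(q)/q$ is nonincreasing. A regular function is 1-Lipschitz in $\log q$. Regularity is preserved by maxima, minima and pointwise limits. It is also preserved by conditional expectations, which we define at rational $q$ outside a single null set and extend by continuity.

Let $F_t^0(q)=\phi(qX_t)$ and
$$F_t^{n+1}(q)=\operatorname{clip}\big(\mathbb E_tF_{t+1}^n(q);\ \phi(qX_t),\ \phi(qKX_t)\big).$$
By induction, these functions are regular and increase with $n$. Let $F_t$ be their limit and put $C_t(q)=\mathbb E_tF_{t+1}(q)$. Bounded convergence gives
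$$F_t(q)=\operatorname{clip}\big(C_t(q);\ \phi(qX_t),\ \phi(qKX_t)\big).$$
For a positive $\mathcal F_t$-measurable $Q$, approximation by rational-valued variables gives $C_t(Q)=\mathbb E_tF_{t+1}(Q)$.

Put $P_t(q)=C_t(q)/q$ and $P_t(0)=\lim_{q\downarrow0}P_t(q)$, which may be infinite. Then $P_t$ is continuous, nonincreasing and tends to $0$ at infinity.

Since $\phi$ is monotone and fixes $C_t(q)$, we have $F_t(q)=\phi\big(\operatorname{clip}(C_t(q);qX_t,qKX_t)\big)$. For positive $q\in[\rho/(KX_t),1/X_t]$, the inner value already lies in $[\rho,1]$. Hence, for these $q$,
$$F_t(q)=q\operatorname{clip}\big(P_t(q);X_t,KX_t\big).\tag{4}$$
Also, $F_t(q)=1$ for $q\ge1/X_t$, and $F_t(q)=\rho$ for $q\le\rho/(KX_t)$.

We now build the equilibrium forward in time. Given $S_t^-$, set
$$Z_t=\operatorname{clip}\big(P_t(S_t^-);X_t,KX_t\big).$$
Let $S_t$ be the point nearest to $S_t^-$ in the closed interval $\{q\ge0:P_t(q)=Z_t\}$. If this interval is empty, then $P_t<Z_t$ everywhere, and we set $S_t=0$. The endpoints of the interval are determined by the values of $P_t$ at rationals, so $S_t$ is adapted. If $\rho>0$, then $P_t(0)=\infty$, so $S_t>0$.

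*(E1).* If $S_t>S_t^-$, then $P_t(S_t^-)>Z_t$, which forces $Z_t=KX_t$. If $S_t<S_t^-$, then $P_t(S_t^-)<Z_t$, which forces $Z_t=X_t$.

*(E2).* Suppose $S_t>0$. By (4) and the sentence after it,
$$F_{t+1}(S_t)=F_{t+1}(S_{t+1}^-)=S_{t+1}^-Z_{t+1}.$$
Dividing by $S_t$ and taking expectations gives $\mathbb E_t[e^{-a_{t+1}^*}Z_{t+1}]=P_t(S_t)=Z_t$.

Suppose instead that $S_t=0$. Then $\rho=0$ and $a_{t+1}^*=0$, and (4) gives $Z_{t+1}=\lim_{q\downarrow0}F_{t+1}(q)/q$. By monotone convergence, $\mathbb E_tZ_{t+1}=P_t(0)\le Z_t$.

*(E3).* Either $S_t=0$ or $S_tZ_t=C_t(S_t)\le1$.

### Properties of every equilibrium

Let $\pi_t=S_tZ_t$ and $\pi_t^-=S_t^-Z_t$. We have $\pi_t^-\le1$: this follows from (E3) if $S_t\ge S_t^-$, and from $Z_t=X_t$ otherwise. By (E2), $\mathbb E_{t-1}\pi_t^-=\pi_{t-1}$. So
$$M_T=\sum_{t=1}^T(\pi_t^--\pi_{t-1})$$
is a martingale with increments in $[-1,1]$. By (E1), the net trade at time $t$ takes place at price $Z_t$. Therefore
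$$\Pi_T^*=M_T-S_T^-(Z_T-X_T)\ \in\ [M_T-(K-1),\ M_T].\tag{5}$$

*Part 1.* The claim about the market price is (E1). Trading changes the reserves by $\pi_t-\pi_t^-$. Any deficit is thus at most $1-\pi_t$, the value of the recapitalized equity, and is covered by selling a fraction of that equity. After the dividend or dilution, the previous equity holders own a value of $1-\pi_t^-$. Its conditional expectation is $1-\pi_{t-1}$, so they break even.

A price-taking speculator trades at $Z_t$ or worse, so its profit is at most $\sum_{t=1}^Tm_{t-1}(e^{-a_t^*}Z_t-Z_{t-1})$. If its stake is bounded, each term is bounded below and has nonpositive expectation by (E2).

*Part 2.* For the shadow of the equilibrium run, Theorem 1 gives $L_T^*-L_T\le\Pi_T-\Pi_T^*+\rho c^2/2$. We have $\mathbb E\,\Pi_T\le0$ by assumption, and $\mathbb E\,\Pi_T^*\ge-(K-1)$ by (5). ∎

## C Proof of Theorem 3

**Lemma C.1.** *For $0<s\le\frac12$, $r>0$ and $v$ in the domain of $\Phi$,*
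$$\log\big(1+s\phi(v)(r-1)\big)\ge s\big[\Phi(rv)-\Phi(v)\big]-s^2 .$$

*Proof.* Put $x=\phi(v)(r-1)\ge-1$. If $x\le1$, use (2) and the bound $\log(1+y)\ge y-y^2$ for $y\ge-\frac12$.

If $x>1$, then $r>1$. For $u\ge1$ we have $\phi(uv)\le\min\{1,u\phi(v)\}$, so
$$\Phi(rv)-\Phi(v)=\int_1^r\phi(uv)\frac{du}u\le\int_{\phi(v)}^{\phi(v)+x}\min\{1,1/y\}\,dy\le1+\log x .$$
The weighted AM–GM inequality gives $1+sx\ge(1-s)^{-(1-s)}x^s$. Hence $\log(1+sx)\ge s(1-s)+s\log x$, as required. ∎

*Proof of Theorem 3.* Fix $s\in(0,\frac12]$, and consider an account that starts with $w_0>0$ backing coins. Suppose that after the balance adjustment at time $t$, it holds $n$ backing coins and $m$ stablecoins. Define the continuous function
$$u(z)=s\phi(S_tz)(n+mz)-mz .$$
If $u(KX_t)\ge0$, set $z_t=KX_t$. Otherwise, if $u(X_t)\le0$, set $z_t=X_t$. In the remaining case, let $z_t$ be the least root of $u$ in the window.

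The account spends $u(z_t)$ on stablecoins at price $z_t$, selling if this amount is negative. In each case the trade is available, and we set aside any gain from a better price. Valued at $z_t$, the account has wealth $w_t=n+mz_t$, of which a fraction $s\phi(v_t)\le\frac12$ is now in stablecoins. So it never borrows, and
$$w_t=w_{t-1}\big(1+s\phi(v_{t-1})(r_t-1)\big).$$

For any horizon $T$, this recursion still holds if we value the last step at $z_T=X_T$. Lemma C.1 and (3) then give
$$\log\frac{w_T}{w_0}\ \ge\ s\Big(L_T^*-L_T+\Pi_T^*-\tfrac12\rho c^2\Big)-s^2T .\tag{6}$$

The speculator runs one account for each $k\ge1$, with $s=2^{-k}$ and $w_0=2^{-k}n_0$. By (5) and the strong law for martingales with bounded increments, $\Pi_T^*/T\to0$ almost surely. If the first alternative of the theorem fails, then for some $\eta>0$ we have $L_T^*-L_T\ge\eta T$ infinitely often. Applying (6) to an account with $s<\eta$ gives $\limsup_T T^{-1}\log W_T\ge s(\eta-s)>0$. ∎

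## D Proofs of Theorem 4 and Corollary 5

Here $\rho=0$. The payoff of each schedule is $(T+1)$-Lipschitz in $\log\lambda$, so $J_T$ is continuous. Since $\int_0^N\phi(\lambda x)\,d\lambda/\lambda=\Phi(Nx)$, for all $x,y>0$ we have
$$\int_0^\infty\big[\phi(\lambda y)-\phi(\lambda x)\big]\frac{d\lambda}\lambda=\log\frac yx .\tag{7}$$

Suppose $(f_t)$ is adapted and $\phi(\lambda X_t)\le f_t\le\phi(\lambda KX_t)$. A round trip earns at most $f_{\tau'}-f_\tau$, and the decision to hold from $t-1$ to $t$ is $\mathcal F_{t-1}$-measurable. Therefore
$$J_T(\lambda)\le\sum_{t=1}^T\mathbb E\big[(\mathbb E_{t-1}f_t-f_{t-1})^+\big].\tag{8}$$

**Lemma D.1.** *Suppose $z_t\in[X_t,KX_t]$ and $a_t\ge0$ are adapted, and $\mathbb E_{t-1}[e^{-a_t}z_t]\le z_{t-1}$. Then $\Gamma_T\le\mathbb E\sum_{t=1}^Ta_t$.*

*Proof.* Take $f_t=\phi(\lambda z_t)$. Since $\phi$ is concave and nondecreasing, Jensen's inequality gives $f_{t-1}\ge\mathbb E_{t-1}\phi(\lambda e^{-a_t}z_t)$. The $t$-th term of (8) is thus at most $\mathbb E[\phi(\lambda z_t)-\phi(\lambda e^{-a_t}z_t)]$. By Tonelli's theorem and (7), this integrates to $\mathbb E a_t$. ∎

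*Proof of Theorem 4.* For part 1, let the trader of lot $\lambda$ hold from $t$ to $t+1$ exactly when $\lambda<S_t$, for $t<T$. Set $z_0=KX_0$ and $z_T=X_T$. For $0<t<T$, set $z_t=KX_t$ if $S_t>S_{t-1}$, and $z_t=X_t$ otherwise.

Integrated against $d\lambda/\lambda$, the traders' receipts are $-\Phi(S_0z_0)$ at time $0$, then $\Phi(S_{t-1}z_t)-\Phi(S_tz_t)$ for $0<t<T$, and $\Phi(S_{T-1}z_T)$ at time $T$. These sum to the quantity $G$ of Lemma A.1. The integrated purchases total at most $\sum_{t<T}KX_tS_t$, which is bounded, so we may exchange expectation and integration. Hence
$$\mathbb E[L_T^*+\Pi_T^*]\le\mathbb E\,G\le\Gamma_T .$$

For part 3, the lower bound is Lemma D.1 with $z_t=Z_t$ and $a_t=a_t^*$. The upper bound follows from part 1 and (5).

For part 2, freeze the price at $p_T$ from time $T$ onward, and take the equilibrium constructed in Appendix B for this process. By induction, $F_t^n(q)=\phi(qX_T)$ for all $n$ and all $t\ge T$. Thus $P_T\le X_T$ and $Z_T=X_T$. Now (5) gives $\mathbb E\,\Pi_T^*=0$, while Lemma D.1 gives $\mathbb E L_T^*\ge\Gamma_T$. Freezing changes nothing up to time $T$, so Theorem 1 applies to the shadow of this run and proves the claim. ∎

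*Proof of Corollary 5.* Using a maximizing schedule for every $\lambda$ and applying (7) shows that $\Gamma_T$ is at least the stated maximum.

For the converse, use the play operator: $z_0=KX_0$ and $z_t=\operatorname{clip}(z_{t-1};X_t,KX_t)$. Let $a_t=(\log(z_t/z_{t-1}))^+$. Split time into stretches, starting a new one at time $0$ and whenever $z_t$ falls. Each stretch starts at a time $\tau$ with $z_\tau=KX_\tau$. If $z$ rises during the stretch, then $z_{\tau'}=X_{\tau'}$ at its last rise $\tau'$. The charges in that stretch sum to $\log(p_\tau/p_{\tau'})-c$. These pairs form a schedule, so Lemma D.1 completes the proof. ∎

## E Proof of Theorem 6

If $\theta\ge1$, then $X_t$ is a supermartingale. Lemma D.1, with $z_t=X_t$ and $a_t=0$, gives $\Gamma_T=0$.

Let $\theta<1$. We have $h'-\theta h=1-\theta$, so $h'-h=(1-\theta)(1-h)<0$ on $(0,\infty)$. Thus $e^{-y}h(y)$ decreases strictly from $1$ to $0$, and $b$ exists and is unique.

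Write $\xi_t=\log(X_t/X_{t-1})$. It has the law of $B_1$, where $B$ is a Brownian motion started at $0$ with generator $\mathcal A=\frac{\sigma^2}2(\partial^2-\theta\partial)$.

### Upper bound

Define
$$f(w)=\begin{cases}Ke^w,&w\le-b,\\ h(w+b)/h(b),&-b\le w\le0,\\ 1,&w\ge0.\end{cases}$$
The function $f$ is nondecreasing, and on the middle interval $e^{-w}f(w)$ decreases from $K$ to $1$. Hence $\phi(e^w)\le f(w)\le\phi(Ke^w)$.

Moreover, $f$ is continuously differentiable except for a concave kink at $0$. Away from $-b$ and $0$,
$$\mathcal Af(w)=k(w):=(\sigma^2/2-\mu)\,Ke^w\,\mathbf 1\{w<-b\}.$$
By the Itô–Tanaka formula,
$$\mathbb E f(w+\xi_1)-f(w)\le\bar k(w):=\int_0^1\mathbb E\,k(w+B_u)\,du .$$
Here $\bar k\ge0$ and $\int\bar k=\int k=\gamma$. Applying (8) with $f_t=f(\log(\lambda X_t))$ gives $J_T(\lambda)\le\sum_{t<T}\mathbb E\,\bar k(\log(\lambda X_t))$. Integrating over $\log\lambda$ yields $\Gamma_T\le\gamma T$.

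### Lower bound

Assume $\sigma\le1$, and let $C$ denote constants depending only on $\theta$ and $K$. Set $Y_0=0$ and $Y_t=\operatorname{clip}(Y_{t-1}+\xi_t;0,b)$. Let $U_t$ and $V_t$ be the amounts clipped off above $b$ and below $0$, and put $O_t=U_t+V_t\le|\xi_t|$.

Consider the run $S_t=e^{Y_t-b}/X_t$, whose stake is at most $1$. In this run, $a_t^*=U_t$ and nothing is redeemed. Minting costs $Ke^{-b}\le1$ at time $0$, and $Ke^{-b}(1-e^{-V_t})\le V_t/h(b)$ at each later time. By part 1 of Theorem 4,
$$\Gamma_T\ge\sum_{t=1}^T\mathbb E\big[U_t-V_t/h(b)\big]-1 .\tag{9}$$

Choose $\psi$ with $\psi'=h/h(b)$ on $\mathbb R$. Then $\mathcal A\psi=\gamma$. Since $\psi$ grows at most exponentially, $\mathbb E\,\psi(y+\xi_1)=\psi(y)+\gamma$. Taylor expansion at $b$ and at $0$ gives
$$\psi(Y_{t-1}+\xi_t)-\psi(Y_t)\le U_t-V_t/h(b)+C\,O_t^2e^{|\theta|O_t}.$$
Summing, taking expectations and using (9), we obtain
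$$\Gamma_T\ge\gamma T-C-C\sum_{t=1}^T\mathbb E\big[O_t^2e^{|\theta|O_t}\big].\tag{10}$$

To bound the last sum, let $\chi(y)=(y-b/2)^2$. We have $\chi(Y_{t-1}+\xi_t)-\chi(Y_t)\ge bO_t$. For $y\in[0,b]$, we also have
$$\mathbb E\,\chi(y+\xi_1)-\chi(y)\le b|\mu|+\mu^2+\sigma^2\le C\sigma^2.$$
Summing gives $\sum_{t\le T}\mathbb E\,O_t\le C(\sigma^2T+1)$. Splitting according to whether $|\xi_t|\le\sqrt\sigma$,
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\big[O_t^2e^{|\theta|O_t}\big]\le C\sigma^{5/2}+\mathbb E\big[\xi_1^2e^{|\theta\xi_1|}\mathbf 1\{|\xi_1|>\sqrt\sigma\}\big]=o(\sigma^2).$$
With $\theta$ and $K$ fixed, $\gamma$ is a positive constant times $\sigma^2$. So (10) gives $\liminf_T\Gamma_T/T\ge(1-o(1))\gamma$. ∎
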